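# Matrix Completion with Noisy Side Information: A Short Proof of Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the recovery guarantee of Chiang, Hsieh and Dhillon for matrix completion with noisy features. Its hardest part is a Rademacher complexity bound that holds under any sampling distribution. The known argument separates frequently observed entries from rarely observed ones, bounds the two groups by different methods, and optimizes the threshold between them. In this paper, we show that no separation is needed. We weight each observation by its own contribution to the Rademacher complexity. By Bessel's inequality, the squared weights on any one entry have a bounded sum, however often that entry is observed. One contraction step then gives a quadratic inequality that contains the whole complexity bound. We obtain the full theorem with explicit constants and without its logarithmic factors in the dimensions. McDiarmid's inequality is the only result we quote beyond elementary facts.

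## 1 Introduction

Matrix completion asks for a low rank matrix given a sample of its entries. In many applications the rows and columns also carry *features*, such as user profiles and product descriptions, which explain the matrix only in part. Chiang, Hsieh and Dhillon [4] proposed the DirtyIMC model for this situation. It fits the sum of a matrix built from the features and a residual of trace norm at most $\mathcal N$. Their main theorem [4, Theorem 1] bounds the error of the fit under an arbitrary sampling distribution. For an $n\times n$ matrix, it gives the sample complexity $O(\min(\mathcal N\sqrt n,\mathcal N^2\log n)/\epsilon^2)$ for error $\epsilon$.

The difficulty in this theorem comes from repeated observations. The usual analysis removes the loss by contraction, and then bounds the spectral norm of a matrix that has one random sign for each observation. If many of the $m$ observations fall on one entry, this norm has order $\sqrt m$, and the rate $\mathcal N\sqrt n$ is lost. Following Shamir and Shalev-Shwartz [16], the proof in [4] therefore handles frequently observed entries separately.

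In this paper, we apply the usual analysis once, to a *weighted* sample. The weights are read off from the quantity we want to bound, and they are automatically small on frequently observed entries. Our contributions are:

- We prove the complexity bound by a single argument, which covers the feature term and both residual estimates and needs no counting or splitting of entries.
- We bound the feature coefficients by comparing two matrix norms, in place of a partition of the sphere.
- We deduce the theorem of [4] in a stronger form. The factors $\log 2n$ and $\log 2d$ disappear, and a constant that was exponential in the feature dimension $d$ becomes linear.

Section 2 reviews earlier work and Section 3 recalls the model. Section 4 states the results, and Section 5 compares the proofs. Complete proofs are in Appendix A, and Appendix B discusses the constants.

## 2 Related Work

Srebro and Shraibman [17] studied generalization under a trace norm constraint for uniform sampling. Shamir and Shalev-Shwartz [16] obtained the distribution-free rate $O(n^{3/2})$ for bounded Lipschitz losses, by splitting the entries according to their hit counts and applying Latała's inequality [8]. Theirs is the closest earlier argument. The insight that a bounded loss limits the harm done by repetitions is also theirs, and we give a more direct way to use it. Hazan et al. [6] reach a similar rate, with a logarithmic loss, through a particular online algorithm. The theorem considered here concerns every empirical risk minimizer.

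For completion with perfect features, recovery guarantees were given in [7, 19]. The model of [4] allows arbitrary features, and was extended to corrupted observations in [5]. Ledent et al. [9] built on the decomposition of [16] to improve the dependence on the feature dimension. A logarithm-free bound for the feature part alone is already known; see [10]. More recently, Yang and Ma [20] analyzed a nonconvex method with inexact features, under uniform sampling and incoherence.

Our individual tools are classical. They are symmetrization and second moment bounds [2], contraction [11, 13], the net bound for a spectral norm [18, Section 4.4], and Bessel's inequality for the degree-one Fourier coefficients of a bounded function [14]. Bounding a complexity in terms of itself is familiar from localization [1], and weighted Rademacher averages appear for a different problem in [3]. To our knowledge, the choice of weights below, and its use in place of the decomposition of [15, 16], is new.

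## 3 The Dirty Model for Matrix Completion with Features

Let $R\in\mathbb R^{n_1\times n_2}$ be the unknown matrix, with $|R_{ij}|\le\mathcal R$. The feature matrices $X\in\mathbb R^{n_1\times d_1}$ and $Y\in\mathbb R^{n_2\times d_2}$ have rows $\mathbf x_i$ and $\mathbf y_j$. We write
$$n=\max(n_1,n_2),\quad d=\max(d_1,d_2),\quad \mathcal X=\max_i\|\mathbf x_i\|_2,\quad \mathcal Y=\max_j\|\mathbf y_j\|_2 .$$
The sample $\Omega=(z_1,\dots,z_m)$ consists of positions $z_\alpha=(i_\alpha,j_\alpha)$, drawn i.i.d. from an arbitrary distribution. Given radii $\mathcal M$ and $\mathcal N$, DirtyIMC solves
$$\min_{M,N}\ \sum_{\alpha=1}^m\ell\big((XMY^T+N)_{z_\alpha},R_{z_\alpha}\big)\quad\text{subject to}\quad\|M\|_*\le\mathcal M,\ \ \|N\|_*\le\mathcal N. \tag{1}$$

The loss $\ell$ takes values in $[0,\mathcal B]$, is $L_\ell$-Lipschitz in its first argument, and satisfies $\ell(y,y)=0$. (That a loss is nonnegative and vanishes on correct predictions is implicit in [4].) We need neither convexity of $\ell$ nor a bound on the rank of $R$. For matrices, $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|_2$ denote the trace, Frobenius and spectral norms.

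## 4 Theoretical Analysis

We first reduce the error to a Rademacher complexity. We then bound this complexity in terms of the two radii, and finally choose the radii from the features.

### 4.1 Preliminaries

Let $F_\Theta$ be the set of functions $f(i,j)=\mathbf x_i^TM\mathbf y_j+N_{ij}$ with $(M,N)$ feasible for (1). For a position $z$, write $\ell_z(f)=\ell(f(z),R_z)$. Let $\sigma_1,\dots,\sigma_m$ be independent uniform signs. We use three quantities:

- Expected risk: $R_\ell(f)=\mathbb E_z\,\ell_z(f)$.
- Empirical risk: $\hat R_\ell(f)=\frac1m\sum_\alpha\ell_{z_\alpha}(f)$.
- Rademacher complexity: $\mathfrak R(F_\Theta)=\frac1m\,\mathbb E_\sigma\sup_{f\in F_\Theta}\sum_\alpha\sigma_\alpha\ell_{z_\alpha}(f)$.

They are linked by a standard lemma [2], whose short proof we include.

**Lemma 1.** *Let $0<\delta<1$. With probability at least $1-\delta$, every $f\in F_\Theta$ satisfies*
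$$R_\ell(f)\le\hat R_\ell(f)+2\,\mathbb E_\Omega\big[\mathfrak R(F_\Theta)\big]+\mathcal B\sqrt{\frac{\log(1/\delta)}{2m}} .$$

### 4.2 Bounding the Risk by the Quality of Features

The next lemma is the heart of the paper, and we describe its idea first. Let $f_\sigma$ attain the supremum in $\mathfrak R(F_\Theta)$. Observation $\alpha$ contributes the correlation $c_\alpha$ between its sign $\sigma_\alpha$ and its loss $\ell_{z_\alpha}(f_\sigma)$. All observations of one entry share the same loss, and one bounded random variable cannot be strongly correlated with many independent signs. So if the sample is weighted by the numbers $c_\alpha$, no entry is heavy. Moreover, the weighted Rademacher average is at least $\sum_\alpha c_\alpha^2$, so a bound on it is a bound on the weights themselves.

**Lemma 2.** *For every sample $\Omega$ and all $\mathcal M,\mathcal N\ge0$,*
$$\sqrt m\;\mathfrak R(F_\Theta)\le L_\ell\mathcal M\mathcal X\mathcal Y+\min\Big\{L_\ell\mathcal N,\ \sqrt{3L_\ell\mathcal B\mathcal N\sqrt n}\Big\}.$$

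We now choose the radii as in [4]. Fix $\mu,\nu\in(0,1]$. Obtain $X_\mu$ from the SVD of $X$ by discarding the singular values below $\mu\|X\|_2$, and obtain $Y_\nu$ from $Y$ in the same way. Put
$$\hat d=\min(\operatorname{rank}X_\mu,\operatorname{rank}Y_\nu),\qquad\gamma=\min\Big(\frac{\min_i\|\mathbf x_i\|_2}{\mathcal X},\ \frac{\min_j\|\mathbf y_j\|_2}{\mathcal Y}\Big).$$
We assume $\gamma>0$, since the theorem is vacuous otherwise. With $^+$ denoting the pseudoinverse, set
$$\hat M=X_\mu^+R\,(Y_\nu^+)^T,\qquad\mathcal M=\|\hat M\|_*,\qquad\mathcal N=\|R-X_\mu\hat MY_\nu^T\|_* . \tag{2}$$
Thus $\hat M$ is the least squares matrix $(X_\mu^TX_\mu)^{-1}X_\mu^TRY_\nu(Y_\nu^TY_\nu)^{-1}$ of [4], with the inverses taken on the retained singular directions.

**Lemma 3.** *With the radii (2), the function $(i,j)\mapsto R_{ij}$ belongs to $F_\Theta$, and*
$$\mathcal M\mathcal X\mathcal Y\le\frac{\mathcal R\sqrt{\hat d\,d_1d_2}}{\mu\nu\gamma^2}.$$

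The three lemmas give the main result.

**Theorem 1.** *Take the radii (2) in problem (1). With probability at least $1-\delta$, every optimal solution $f^*$ satisfies*
$$R_\ell(f^*)\le\min\Bigg\{\frac{2L_\ell\mathcal N}{\sqrt m},\ \sqrt{\frac{12L_\ell\mathcal B\mathcal N\sqrt n}{m}}\Bigg\}+\frac{2L_\ell\mathcal R}{\mu\nu\gamma^2}\sqrt{\frac{\hat d\,d_1d_2}{m}}+\mathcal B\sqrt{\frac{\log(1/\delta)}{2m}} . \tag{3}$$
*In particular, for any $C\ge1/3$ and any $0<C'\le1/(\mathcal R\sqrt{d_1d_2})$,*
$$R_\ell(f^*)\le\min\Bigg\{4L_\ell\mathcal N\sqrt{\frac{\log2n}{m}},\ \sqrt{36CL_\ell\mathcal B\frac{\mathcal N(\sqrt{n_1}+\sqrt{n_2})}{m}}\Bigg\}+\frac{4L_\ell\hat d}{C'\mu^2\nu^2\gamma^2}\sqrt{\frac{\log2d}{m}}+\mathcal B\sqrt{\frac{\log(1/\delta)}{2m}} . \tag{4}$$

Inequality (4) is Theorem 1 of [4], where $\mathcal R$ and $d$ are treated as constants and absorbed into $C'$. Appendix B checks that the constants of [4] lie in the ranges above. It also shows that $C'$ must depend on $\mathcal R$ and $d$.

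### 4.3 Sample Complexity Analysis

Making each of the three terms in (3) smaller than $\epsilon/3$ gives the number of observations needed.

**Corollary 1.** *Treat $d,\mathcal R,L_\ell,\mathcal B,\mu,\nu,\gamma$ as constants. Then*
$$O\Big(\big(\min(\mathcal N\sqrt n,\ \mathcal N^2)+\log(2/\delta)\big)\big/\epsilon^2\Big)$$
*observations ensure $R_\ell(f^*)<\epsilon$ with probability at least $1-\delta$.*

The matrix $X_\mu\hat MY_\nu^T$ is $R$ multiplied on both sides by orthogonal projections. Hence $\mathcal N\le2\|R\|_*\le2\mathcal Rn\sqrt{\operatorname{rank}R}$. For bounded rank and fixed $\epsilon,\delta$, the sample complexity is therefore $O(n^{3/2})$. It is $o(n^{3/2})$ when $\mathcal N=o(n)$, and it is independent of $n$ when $\mathcal N=O(1)$.

## 5 Comparison with the Earlier Proof

Both proofs use Lemma 1 and contraction. Table 1 lists the remaining steps.

| Step | Proof in [4], building on [16] | This paper |
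|---|---|---|
| Repeated entries | Split by hit count, bound each group, optimize the threshold | Bessel's inequality |
| Two branches of the minimum | Two derivations, each bounding the feature term | One quadratic inequality |
| Feature term and first branch | Complexity theorem for trace norm classes | A second moment |
| Spectral norm | Latała's inequality | A net bound, proved here |
| Size of $\hat M$ | Sphere partition theorem and pigeonhole principle | $\lVert X\rVert_F^2\le d_1\lVert X\rVert_2^2$ |

Table 1: Ingredients of the two proofs.

The last three rows are routine replacements, which could also be made within the earlier proof. That proof would still need its decomposition of the sample. The first two rows remove the decomposition, and both come from the choice of weights.

## Appendix A: Proofs

### Proof of Lemma 1

We use McDiarmid's inequality [12]. If a function $\Phi$ of $m$ independent variables changes by at most $b$ when one variable is changed, then $\Pr(\Phi>\mathbb E\Phi+t)\le e^{-2t^2/(mb^2)}$ for all $t>0$.

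*Proof.* The function $\Phi(\Omega)=\sup_f(R_\ell(f)-\hat R_\ell(f))$ satisfies this condition with $b=\mathcal B/m$. So $\Phi\le\mathbb E\Phi+\mathcal B\sqrt{\log(1/\delta)/(2m)}$ with probability at least $1-\delta$. Let $(z'_\alpha)$ be an independent copy of the sample. Exchanging $z_\alpha$ with $z'_\alpha$ preserves the joint law, so
$$\mathbb E\Phi\le\mathbb E\sup_f\frac1m\sum_\alpha\big(\ell_{z'_\alpha}(f)-\ell_{z_\alpha}(f)\big)=\mathbb E\sup_f\frac1m\sum_\alpha\sigma_\alpha\big(\ell_{z'_\alpha}(f)-\ell_{z_\alpha}(f)\big)\le2\,\mathbb E_\Omega[\mathfrak R(F_\Theta)].\qquad\square$$

### Proof of Lemma 2

All expectations in this subsection are over the signs. We first prove two textbook facts.

**Lemma 4** (Contraction [11, 13])**.** *Let $\phi_\alpha,\psi_\alpha$ be bounded real functions on a set $F$, with $|\phi_\alpha(f)-\phi_\alpha(g)|\le|\psi_\alpha(f)-\psi_\alpha(g)|$ for all $\alpha,f,g$. Then $\mathbb E\sup_f\sum_\alpha\sigma_\alpha\phi_\alpha(f)\le\mathbb E\sup_f\sum_\alpha\sigma_\alpha\psi_\alpha(f)$.*

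*Proof.* Condition on all signs except $\sigma_\alpha$, and let $h(f)$ be the sum of the other terms. By the symmetry between $f$ and $g$,
$$\mathbb E_{\sigma_\alpha}\sup_f\big[h(f)+\sigma_\alpha\phi_\alpha(f)\big]=\tfrac12\sup_{f,g}\big[h(f)+h(g)+|\phi_\alpha(f)-\phi_\alpha(g)|\big].$$
Replacing $\phi_\alpha$ by $\psi_\alpha$ cannot decrease this quantity. Do so for each $\alpha$ in turn. $\square$

**Lemma 5** (Net bound; see [18])**.** *Let $W=\sum_\alpha\sigma_\alpha c_\alpha\mathbf e_{i_\alpha}\mathbf e_{j_\alpha}^T$, where the $c_\alpha$ are fixed reals. If $b>0$ and $\sum_{\alpha:z_\alpha=z}c_\alpha^2\le b^2$ for every position $z$, then $\mathbb E\|W\|_2\le6b\sqrt n$.*

*Proof.* Take maximal $\frac14$-separated subsets $U,V$ of the unit spheres of $\mathbb R^{n_1}$ and $\mathbb R^{n_2}$. Comparing volumes of balls of radii $\frac18$ and $\frac98$ gives $|U|,|V|\le9^n$. Let $Z=\max_{\mathbf u\in U,\mathbf v\in V}\mathbf u^TW\mathbf v$. Approximating the top singular vectors of $W$ gives $\|W\|_2\le Z+\frac12\|W\|_2$, so $\|W\|_2\le2Z$. For unit vectors $\mathbf u,\mathbf v$ and $\lambda>0$,
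$$\mathbb E\,e^{\lambda\mathbf u^TW\mathbf v}=\prod_\alpha\cosh(\lambda c_\alpha u_{i_\alpha}v_{j_\alpha})\le\exp\Big(\frac{\lambda^2b^2}{2}\sum_{i,j}u_i^2v_j^2\Big)=e^{\lambda^2b^2/2}.$$
Hence $e^{\lambda\mathbb EZ}\le\mathbb Ee^{\lambda Z}\le81^ne^{\lambda^2b^2/2}$. Since $\log81<9/2$, taking $\lambda=3\sqrt n/b$ gives $\mathbb EZ\le3b\sqrt n$. $\square$

We now give the main argument.

*Proof of Lemma 2.* For each sign vector $\sigma$, choose $f_\sigma\in F_\Theta$ maximizing $\sum_\alpha\sigma_\alpha\ell_{z_\alpha}(f)$. A maximizer exists by compactness. Define the deterministic weights
$$c_\alpha=\mathbb E\big[\sigma_\alpha\,\ell_{z_\alpha}(f_\sigma)\big],\qquad t=\Big(\sum_\alpha c_\alpha^2\Big)^{1/2}.$$
Then $\mathfrak R(F_\Theta)=\frac1m\sum_\alpha c_\alpha\le t/\sqrt m$, so it suffices to bound $t$.

Fix a position $z$. The weights $c_\alpha$ with $z_\alpha=z$ are the inner products of the single function $\sigma\mapsto\ell_z(f_\sigma)-\mathcal B/2$ with the orthonormal functions $\sigma\mapsto\sigma_\alpha$. Bessel's inequality gives
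$$\sum_{\alpha:z_\alpha=z}c_\alpha^2\le\mathbb E\big(\ell_z(f_\sigma)-\mathcal B/2\big)^2\le\mathcal B^2/4. \tag{5}$$

Let $W=\sum_\alpha\sigma_\alpha c_\alpha\mathbf e_{i_\alpha}\mathbf e_{j_\alpha}^T$. By the definition of the weights, Lemma 4, and the duality of the trace and spectral norms,
$$\begin{aligned}
t^2=\mathbb E\sum_\alpha\sigma_\alpha c_\alpha\ell_{z_\alpha}(f_\sigma)
&\le\mathbb E\sup_f\sum_\alpha\sigma_\alpha c_\alpha\ell_{z_\alpha}(f)\\
&\le L_\ell\,\mathbb E\sup_f\sum_\alpha\sigma_\alpha c_\alpha f(z_\alpha)
=L_\ell\mathcal M\,\mathbb E\|X^TWY\|_2+L_\ell\mathcal N\,\mathbb E\|W\|_2 .
\end{aligned}$$
Since the signs are orthonormal,
$$\mathbb E\|W\|_F^2=t^2,\qquad\mathbb E\|X^TWY\|_F^2=\sum_\alpha c_\alpha^2\|\mathbf x_{i_\alpha}\|_2^2\|\mathbf y_{j_\alpha}\|_2^2\le\mathcal X^2\mathcal Y^2t^2 .$$
Thus $\mathbb E\|W\|_2\le t$ and $\mathbb E\|X^TWY\|_2\le\mathcal X\mathcal Yt$. Also $\mathbb E\|W\|_2\le3\mathcal B\sqrt n$, by (5) and Lemma 5. Writing $a=L_\ell\mathcal M\mathcal X\mathcal Y$, we arrive at
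$$t(t-a)\le L_\ell\mathcal N\min\{t,\ 3\mathcal B\sqrt n\}. \tag{6}$$
If $t\le a$, we are done. Otherwise (6) gives both $t-a\le L_\ell\mathcal N$ and $(t-a)^2\le3L_\ell\mathcal B\mathcal N\sqrt n$, as required. $\square$

### Proof of Lemma 3

*Proof.* The discarded singular directions are orthogonal to the retained ones, so $XX_\mu^+=X_\mu X_\mu^+$ and $YY_\nu^+=Y_\nu Y_\nu^+$. Therefore $X\hat MY^T=X_\mu\hat MY_\nu^T$. The pair $(\hat M,\ R-X\hat MY^T)$ is thus feasible, and it represents $R$.

Next, $d_1\|X\|_2^2\ge\|X\|_F^2\ge n_1\gamma^2\mathcal X^2$. It follows that
$$\|X_\mu^+\|_2\le\frac1{\mu\|X\|_2}\le\frac{\sqrt{d_1/n_1}}{\mu\gamma\mathcal X},\qquad\text{and likewise}\qquad\|Y_\nu^+\|_2\le\frac{\sqrt{d_2/n_2}}{\nu\gamma\mathcal Y}.$$
Since $\operatorname{rank}\hat M\le\hat d$ and $\|R\|_F\le\mathcal R\sqrt{n_1n_2}$,
$$\mathcal M\le\sqrt{\hat d}\,\|\hat M\|_F\le\sqrt{\hat d}\,\|X_\mu^+\|_2\|R\|_F\|Y_\nu^+\|_2\le\frac{\mathcal R\sqrt{\hat d\,d_1d_2}}{\mu\nu\gamma^2\mathcal X\mathcal Y}.\qquad\square$$

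### Proof of Theorem 1

*Proof.* By Lemma 3, the matrix $R$ is feasible, so every optimal solution has $\hat R_\ell(f^*)=0$. Substituting Lemmas 2 and 3 into Lemma 1 gives (3). Each term of (3) is at most the corresponding term of (4), because
$$2\le4\sqrt{\log2},\quad12\le36C,\quad\sqrt n\le\sqrt{n_1}+\sqrt{n_2},\quad\sqrt{\hat d}\le\hat d,\quad\mu\nu\le1,\quad\mathcal R\sqrt{d_1d_2}\le1/C'.\qquad\square$$

## Appendix B: The Constants in the Original Statement

This appendix is not used in the proof. It confirms that (4) loses nothing against [4].

**The constant $C$.** In [4], $C$ is inherited through [16] from Latała's inequality [8]. For a matrix $A$ with independent centered entries, that inequality reads
$$\mathbb E\|A\|_2\le C\Big(\max_i\big(\textstyle\sum_j\mathbb EA_{ij}^2\big)^{1/2}+\max_j\big(\sum_i\mathbb EA_{ij}^2\big)^{1/2}+\big(\sum_{i,j}\mathbb EA_{ij}^4\big)^{1/4}\Big).$$
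Taking $A$ to be a single random sign shows that $C\ge1/3$.

**The constant $C'$.** The proof in [4] produces $C'=1/(4\mathcal R\sqrt{K_1K_2})$. Here $K_s$ is the number of cells in a partition of the unit sphere of $\mathbb R^{d_s}$ into sets of diameter at most one, and it is exponential in $d_s$. The standard basis vectors lie in distinct cells, so $K_s\ge d_s$. Hence this $C'$ is at most $1/(\mathcal R\sqrt{d_1d_2})$.

Although [4] calls $C'$ universal, this must be read with $\mathcal R$ and $d$ fixed, as they are in that paper. To see why, let $n_1=n_2=d$ be even, and take
$$X=I_d,\qquad Y=\mathbf 1,\qquad R=\mathcal R\,\mathbf 1\mathbf 1^T,\qquad\ell(y,y')=\min(|y-y'|/\mathcal R,\ 1),\qquad\mu=\nu=1.$$
Then $\gamma=\hat d=1$, $\hat M=\mathcal R\mathbf 1$ and $\mathcal N=0$. Draw $m=d/2$ uniform observations. The vector $M$ that equals $\mathcal R$ on the observed rows and $0$ elsewhere is optimal, and its risk is at least $1/2$. For $\delta=1/2$, the right side of (4) is
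$$\frac4{C'\mathcal R}\sqrt{\frac{2\log2d}{d}}+\sqrt{\frac{\log2}{d}}.$$
So any valid constant satisfies $1/C'=\Omega\big(\mathcal R\sqrt{d/\log d}\big)$ as $d$ grows.
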